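# Contention Resolution with a Fast-but-Fickle Channel Against a Benchmark with Spare Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biswas, Chaudhary, Hasan, and Young introduced contention resolution with a reliable slow channel and a fast channel, of rate $\rho$, from which packets can be evicted. For $n$ packets and constant-competitive latency, they showed that the worst-case competitive ratio for switching cost is $\Theta(\sqrt n)$. Their offline benchmark has no spare capacity, so it must pay to enter almost every interval of availability. We ask what happens when the benchmark has speed $\sigma>1$, keeps its deadline, and spends the surplus on skipping intervals.

The answer is a staircase. Fix $\sigma>1$. Suppose $\rho$ lies between a large multiple of $\log n$ and $n^{1/4}$, and that the minimum interval length and the number of online subchannels are sufficiently large constants. Then the optimal ratio is
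$$\Theta\big(n^{1/(2-2^{1-r})}\big),\qquad r=\lceil \sigma/(\sigma-1)\rceil ,$$
which gives the steps $n^{2/3},n^{4/7},n^{8/15},\ldots$ Away from the transition points, we also determine the ratio for any fixed number $\lambda\ge3$ of subchannels and for rates up to $n/\log^3 n$. For $\rho\le n^{1/4}$, the ratio $O(\sqrt n)$ survives up to a sharp threshold at $\sigma=1+\Theta(1/\log\log n)$, and no single algorithm is optimal for all $\sigma$.

**Keywords:** Contention resolution, online algorithms, switching cost, resource augmentation, phase transitions.

## 1 Introduction

A secondary user of shared spectrum can lose its fast channel whenever an incumbent returns. Biswas, Chaudhary, Hasan, and Young [3] model this with two channels and a charge for moving between them. Their algorithm RACE uses a constant number of fast subchannels and has constant-competitive expected latency. Its switching-cost ratio is $O(\rho+\sqrt{n/m})$, where $m\geq1$ is the number of availability intervals used by a minimum-latency offline schedule.

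The ratio improves with $m$ because the denominator grows. A minimum-latency schedule can skip at most two intervals [3, Lemma 12], however little the others are worth.

Consider a channel that offers $\Theta(n/\rho)$ very short intervals, together carrying a small fraction of the packets, and then stays available. An algorithm that enters whenever it can, as RACE does, pays $\Omega(n/\rho)$. So does the benchmark, and the ratio looks good. Yet an offline schedule with a little spare capacity would wait, send one batch, and meet the same deadline at cost $1$.

Spare capacity can therefore buy fewer switches, and the comparison in [3] gives it only to the online side. We give some to both sides.

**Our Problem Statement.** Let $T^*$ be the minimum offline latency at unit speed. An offline schedule of speed $\sigma$ must finish by $T^*$ and minimizes its switching cost. How close to that cost can an online, decentralized algorithm stay, if its expected latency must be $O(T^*)$?

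### 1.1 Model

Apart from the benchmark, the model is that of [3].

**Communication Channels.** There are $n$ anonymous packets, all starting on the slow channel. They do not know $n$. The slow channel offers one transmission opportunity per *slot*. The fast channel divides each slot into $\rho$ *mini-slots*, and the online algorithm has $\lambda$ noninterfering subchannels on it. A packet uses one channel or subchannel at a time and learns whether it was empty, carried a success, or had a collision. A packet is *active* until it transmits alone. Packets enter the fast channel only at slot boundaries.

**Evictions.** A schedule fixed in advance makes the fast channel unavailable during certain mini-slots. When such a period starts, all packets on the fast channel return to the slow one. An *iteration* is a maximal interval of availability, and it contains at least $C_{\rm avail}$ full slots. A slot is *open* if the fast channel is available at its start. Packets on the slow channel can see whether a slot is open.

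**Metrics.** *Latency* is the number of slots until all packets succeed. The *switching cost* is $1$ for each batch sent to the fast channel and $1$ for each packet that returns.

The *service* of an open slot is the number of its mini-slots that precede any eviction in it. It is credited to the iteration in which the slot starts. If $U(t)$ is the total service before time $t$, then the minimum offline latency is
$$T^*=\min\{t: t+U(t)\ge n\}.$$

**The Benchmark.** For a set $X$ of iterations, let $U(X)$ be their total service before $T^*$. An offline schedule of speed $\sigma$ sends one batch into each iteration it uses, delivers $\sigma$ packets per unit of service, and is never evicted. We accordingly define its cost on an instance $I$ as
$$B_\sigma(I)=\max\Big\{1,\ \min\{|X| : T^*+\sigma U(X)\ge n\}\Big\}.$$
The case $\sigma=1$ is the benchmark of [3], with a cost of zero rounded up to one.

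**Slack.** The benchmark can forgo a fraction
$$\delta=1-1/\sigma$$
of the service. We call this the *offline slack*.

The online counterpart must account for collisions. Call a rate $c>0$ *achievable* if, for every $\eta>0$, there are $x>0$ and a single-channel protocol with the following property. Run for $T\le x/c$ slots on a Poisson number of packets with mean $x$, it leaves at most $\eta x$ of them active in expectation. Let $\kappa$ be the supremum of the achievable rates. This is a block form of the usual capacity of the collision channel; see [7].

Clearly $\kappa\le1$. Also $\kappa\geq 1/e$: use windows of lengths about $x,(1-1/e)x,(1-1/e)^2x,\ldots$, and let each active packet try one random slot per window. The *online slack* is
$$s=1-\frac1{\lambda\kappa},$$
and it is positive for $\lambda\ge3$.

### 1.2 Main Results

Throughout, $\lambda\ge3$ and $\epsilon\in(0,s)$ are fixed, $n$ is large, and logarithms have base two. We assume
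$$C_0\log n\le\rho\le n/\log^3 n. \tag{1}$$
The upper bounds need $C_0$ and $C_{\rm avail}$ to be sufficiently large constants, depending on $\lambda$ and $\epsilon$. The lower bounds hold for every constant $C_{\rm avail}$. An algorithm is *latency-competitive* if its expected latency is $O(T^*)$ on all instances satisfying (1).

For an integer $r\ge1$, define
$$R_r(n,\rho)=\max_{0\le j<r}\Big(n^{2^j}\rho^{\,r-1-j}\Big)^{1/(2^{j+1}+r-2-j)}. \tag{2}$$
For example, $R_1=n$ and $R_2=\max\{n^{2/3},\sqrt{n\rho}\}$. When $\rho\le n^{1/4}$, we have $R_r=n^{1/(2-2^{1-r})}$ (Lemma 7).

Our algorithm is **Pausing After Channel Evictions (PACE)**.

**Theorem 1.** *Let $\sigma>1$ and $r\geq1$ satisfy $(r-1)\delta\le s-\epsilon$. Then PACE, tuned to $\sigma$ and $r$, is latency-competitive, and on every instance $I$,*
$$E[\mathrm{Cost}(\mathrm{PACE},I)]=O\big(R_r(n,\rho)\big)\cdot B_\sigma(I).$$
*Its expected cost is also $O(m\rho+\sqrt{mn})$, where $m=B_1(I)$. The constants do not depend on $\sigma$ or $r$.*

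Thus PACE retains the guarantee of RACE against the original benchmark. The lower bound has the same form.

**Theorem 2.** *Let $N$ be large, and let $\rho$ satisfy (1) for all populations in $[N/2,2N]$. Suppose $r\delta\ge s+\epsilon$ and $r\le\log\log N$. For every latency-competitive randomized algorithm $\mathcal A$, there is a fixed instance $I$ with $n=(1+o(1))N$ packets such that*
$$E[\mathrm{Cost}(\mathcal A,I)]=\Omega\big(R_r(n,\rho)/r^4\big)\cdot B_\sigma(I).$$

By the *optimal ratio* we mean the best worst-case ratio to $B_\sigma$ among latency-competitive algorithms, with lower bounds understood as in Theorem 2.

**Corollary 1 (the staircase).** *Fix $\sigma>1$ such that $s/\delta$ is not an integer, and take $C_0,C_{\rm avail}$ large in terms of $\lambda,\sigma$. The optimal ratio is*
$$\Theta\big(R_r(n,\rho)\big),\qquad r=\lceil s/\delta\rceil .$$
*For every fixed $\sigma>1$, this applies for all sufficiently large $\lambda$, and then $r=\lceil\sigma/(\sigma-1)\rceil$.*

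The step is determined by the quotient of the two slacks. For large $\lambda$ and $\rho\le n^{1/4}$, the first steps are as follows.

| Offline speed | $\sigma\ge2$ | $\frac32\le\sigma<2$ | $\frac43\le\sigma<\frac32$ | $\cdots$ | $\sigma=1$ (from [3]) |
|---|---|---|---|---|---|
| Optimal ratio | $\Theta(n^{2/3})$ | $\Theta(n^{4/7})$ | $\Theta(n^{8/15})$ | $\cdots$ | $\Theta(n^{1/2})$ |

No constant amount of online augmentation restores the ratio $\sqrt n$ once $\sigma>1$ is fixed. We can locate the speed at which that ratio is lost.

**Corollary 2 (the threshold).** *Let $\rho\le n^{1/4}$. If $\sigma\le1+(s-\epsilon)/\log\log n$, the optimal ratio is $O(\sqrt n)$. If $\sigma\ge1+(s+\epsilon)/\log\log n$, it is at least $\sqrt n\cdot2^{(\log n)^{\Omega(1)}}$.*

Finally, one may want a single algorithm for all speeds. Let $\rho\le n^{1/4}$. Call a nonincreasing sequence $\Delta_1,\Delta_2,\ldots\in(0,1)$ *attainable* if one latency-competitive algorithm has, for every fixed $j$, ratio $O(n^{1/2+2^{-j}})$ against offline slack $\Delta_j$. With a separate algorithm for each $j$, Theorem 1 gives this ratio at slack $s/(2j)$.

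**Theorem 3.** *Let $\rho\le n^{1/4}$.*

*(A) Every such sequence with $\sum_j\Delta_j\le s-\epsilon$ is attainable. This includes $\Delta_j=c/(j\log^2(j+1))$ for small $c>0$.*

*(B) The sequence $\Delta_j=c/(j\log(j+1))$ is not attainable for any $c\in(0,1)$. In particular, no algorithm is optimal for all $\sigma$.*

## 2 Related Work

**Fickle Channels and Contention Resolution.** The closest work is [3], which treats $\sigma=1$ for $\Omega(\log n)\le\rho\le O(\sqrt n)$. We take from it the model, the initial estimator, the time cutoff, and the reporting of evictions on the slow channel. Lemma 9 extends its tradeoff between admissions and exposed packets from one eviction to many. The tree algorithm is due to Capetanakis [4] and to Tsybakov and Mikhailov [13]. Estimating a batch and splitting it into small groups is also classical [6].

**Interruptible Resources.** Balancing setup costs against work lost to interruptions is the subject of checkpointing [14] and cycle-stealing [2]. Our batch sizes follow the square-root rule familiar from that work. Scheduling with calibrations [1] likewise minimizes the number of paid-for intervals subject to deadlines, but there the scheduler creates the intervals.

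**Resource Augmentation.** Comparing online and offline algorithms with different resources goes back to Sleator and Tarjan [12] and, for speed, to Kalyanasundaram and Pruhs [9]. Our slack resembles the rejection budget of Choudhury et al. [5], except that it discards service rather than jobs.

**Batched Bandits.** The exponents $1/(2-2^{1-r})$ and a doubly logarithmic threshold appear for regret with $r$ batches [8, 10] and under switching budgets [11]. The recursion in Lemma 7 is an analogue of the minimax grid used there. Choosing one of $r$ hard instances after seeing the algorithm parallels [8]. Our problem places no limit on batches or adaptivity: the integer $r$ emerges from the two slacks.

## 3 Algorithm Specification

### 3.1 Preliminaries

Write
$$H=n/\rho,\qquad \Phi(k)=\max\{k\rho,\sqrt{kn}\},\qquad \gamma=\epsilon/8,\qquad d_0=\lceil3/\gamma\rceil .$$
We abbreviate $C=C_{\rm avail}$. For the upper bounds we require $C\ge2(d_0+8)/\gamma$.

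**Population estimate.** PACE estimates the population once, on the slow channel. With high probability this takes $O(\log^2n)$ slots and returns $\hat n=(1+o(1))n$ (Appendix C).

**Tree algorithm.** All participants transmit. After a collision they split into two groups by fair coin flips, and the groups are resolved recursively, one after the other [4, 13].

**Frames, lanes, and cells.** Choose $c\in(0,\kappa)$ and $\beta\in(0,1)$ with
$$\frac1{\lambda c(1-\beta)}<1-s+\gamma .$$
Fix $x$, $T$, and a protocol that achieves rate $c$ with $\eta=\beta/100$. A *frame* is one $T$-step execution of this protocol.

A *lane* is a protocol of $\rho$ steps. It runs $f=\lfloor(1-\beta)\rho/T\rfloor$ frames, and then runs the tree algorithm on the packets those frames left active. A *cell* consists of $\lambda$ lanes, one per subchannel, so it fills one slot of the fast channel.

There are $M=\lceil\hat n/(\lambda fx)\rceil$ cells. After estimation, each packet permanently joins one of the $M\lambda f$ frames, uniformly at random.

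**Plans.** A *plan* is a list $(K_1,\delta_1),\ldots,(K_{r-1},\delta_{r-1})$ computed from $\hat n$. The $K_i$ are positive integers, the $\delta_i$ are positive reals, and
$$K_{i+1}\ge2K_i,\qquad \sum_i\delta_i\le s-\epsilon .$$
The first $K_1$ aborted rounds (defined below) form level 1, the next $K_2$ form level 2, and so on. All aborts after level $r-1$ form level $r$.

### 3.2 Algorithm Specification and Intuition

Define round lengths and rest lengths by
$$d_j=d_0+\Big\lceil\frac{\sqrt{\hat n/j}}{\rho}\Big\rceil,\qquad w_i=\Big\lceil\frac{(1+3\gamma)\,\delta_i\,\hat n}{\rho K_i}\Big\rceil+4 .$$

> **PACE**
>
> 1. Obtain $\hat n$ and join a frame. Mark all cells *pending* and set $J\gets0$.
> 2. While some cell is pending and the time is less than $\gamma\hat n$:
>    - Wait for an open slot. Run a round on the first $d_{J+1}$ pending cells, or on all of them if fewer remain.
>    - If the round is certified, its cells are no longer pending.
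>    - If it is aborted, set $J\gets J+1$. If this abort belongs to a level $i<r$, *rest* on the slow channel until $w_i$ open slots have passed.
> 3. Run the tree algorithm on the slow channel.
>
> Waiting and resting stop at time $\gamma\hat n$, and no round starts from then on. The execution ends when the last packet succeeds.

**Rounds.** The active packets of the chosen cells enter as one batch, and the cells run in consecutive slots. Packets still active afterward return to the slow channel. As in [3], an idle slot and a reporting slot follow, and evicted packets transmit in the latter. The round is *certified* if the report is empty and *aborted* otherwise. Every active packet hears the report, so all agree on the state.

**Interrupted Lanes.** The members of a lane remember how many of its steps have been executed. When their cell next runs, they resume from that step.

**Why Rests Shrink.** A level with $K_i$ aborts spreads about $\delta_iH$ open slots of rest over them. For equal $\delta_i$, the rests therefore get shorter as evictions accumulate, which is the reverse of ordinary backoff. Early on, the benchmark may be paying almost nothing, so PACE must be frugal. Each completed level proves that the benchmark is paying more.

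## 4 Technical Overview

**Rests as Certificates.** An eviction separates any two rests, so each iteration overlaps at most one rest. The $K_i$ rests of level $i$ together contain more service than a benchmark of slack $\delta_i$ can forgo. That benchmark must therefore use $\Omega(K_i)$ iterations, whatever happens later.

**The Budget of Certificates.** The cells need about $(1-s)H$ open slots, which leaves about $sH$ for resting. One certificate consumes about $\delta H$. PACE can thus afford $r-1$ certificates when $(r-1)\delta<s$.

**Switching Cost.** With $J$ aborts, PACE pays $O(\Phi(J+1))$. If it finishes in level $i$, its ratio is $O(\Phi(K_i)/K_{i-1})$, where $K_0=1$ and $K_r=H$. Equalizing these $r$ quotients gives $R_r$.

**Lower Bounds.** The adversary starts with an uninterrupted stretch that is slightly too short for the algorithm to finish. It continues with $r$ blocks, each small enough for the benchmark to skip. Block $i$ contains up to $k_i$ random evictions, and the $k_i$ increase. The channel might fail forever after the last block, so the algorithm must do substantial work in some block $i$, at cost about $\Phi(k_i)$.

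The adversary now changes course and leaves the channel available after block $i$. The benchmark skips that block and pays about $k_{i-1}$. The resulting quotient is the one that appears in the upper bound.

## 5 Conclusion and Future Work

When both sides have spare capacity, the switching-cost ratio is governed by the quotient of their slacks. The ratio $\sqrt n$ of [3] is the limit of an infinite staircase.

Three questions remain. When $s/\delta$ is an integer $r$, our results place the ratio only between $R_{r+1}$ and $R_r$. Theorem 3 leaves a logarithmic gap in describing the attainable sequences. Finally, our upper bounds, like those of [3], assume a minimum iteration length.

## Appendix A. Supporting Analysis

### A.1 The Benchmark

Call a set $X$ of iterations *feasible* if $T^*+\sigma U(X)\ge n$. We say that $X$ *omits* service $U(T^*)-U(X)$.

**Lemma 1.** *We have $n-T^*\le U(T^*)\le n-T^*+\rho$. Every feasible set omits at most $\delta n+\rho$. Every set that omits at most $\delta(n-T^*)$ is feasible.*

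*Proof.* The quantity $t+U(t)$ is at most $n-1$ at $t=T^*-1$, and it grows by at most $\rho+1$ per slot. This gives the first claim. Feasibility means $U(X)\ge(1-\delta)(n-T^*)$, so the other two claims follow. ∎

### A.2 Lanes

**Lemma 2.** *On $q$ packets, the tree algorithm takes $O(q+1)$ steps in expectation. For any integer $v\ge4q$, it takes more than $2v+1$ steps with probability at most $e^{-v/8}$.*

*Proof.* Assume $q\geq 2$. The number of steps is one more than twice the number of collisions. Given the past, each collision splits its group into two nonempty parts with probability at least $1/2$. Exactly $q-1$ such splits occur, which gives the expectation. If there are more than $v$ collisions, then at most $v/4$ of the first $v$ are such splits. The Azuma–Hoeffding inequality gives the tail bound. ∎

Imagine that each packet draws all coins for its lane in advance. Let $G$ be the event that estimation succeeds in the sense of Lemma 10, and that every lane, run without interruption, delivers all its members.

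**Lemma 3.** *We have $\Pr(\neg G)=O(n^{-3})$. On $G$, we have $M\le(1-s+\gamma)H\leq H$, each cell has at most $\lambda\rho$ members, and a certified round leaves no active packet in its cells.*

*Proof.* Condition on a successful estimation, which leaves $n'=(1-o(1))n$ packets. Since $x\ge cT$, we have $fx\ge(1-o(1))(1-\beta)c\rho$. The bound on $M$ follows from the choice of $c$ and $\beta$.

Replace $n'$ by a Poisson variable with mean $n'$. This variable equals $n'$ with probability $\Omega(n^{-1/2})$, so the true failure probability is at most $O(\sqrt n)$ times the new one. The frame populations are now independent Poisson variables with mean $(1+o(1))x$.

The expected number of packets left by a frame is continuous in this mean, so it is at most $2\eta x$. The number left is also at most the frame's population, which has bounded exponential moments. By Bernstein's inequality, the $f$ frames of a lane leave at most $3\eta xf$ packets, except with probability $e^{-\Omega(\rho)}$.

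A frame delivers at most $T$ packets, so $(1-\eta)x\le T$ and $x\le2T$. Hence $3\eta xf\le0.06\beta\rho$. At least $\beta\rho$ steps of the lane remain. By Lemma 2 with $v=\lfloor\beta\rho/3\rfloor$, they suffice except with probability $e^{-\Omega(\rho)}$. A union bound over the $O(n)$ lanes gives true failure probability $O(n^{3/2})e^{-\Omega(\rho)}$. This is $O(n^{-3})$ for large $C_0$.

Pausing a lane does not change its execution. During step 2, a packet can leave its lane in only one other way, by being the sole reporter of an eviction. In that case no other packet of its batch was active, so no other packet is affected.

Thus, on $G$, a completed cell has delivered all its members, and these number at most $\lambda\rho$. In a certified round, either all cells were completed, or an eviction found no active packet. ∎

### A.3 Finishing in Time

**Lemma 4.** *On $G$, no round begins at or after $T^*$, and at most $2H/C$ rounds are aborted. If also $T^*\le\gamma\hat n$, every packet succeeds by time $T^*$.*

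*Proof.* Let $J$ count the aborted rounds that begin before $T^*$. The iteration in which an aborted round begins ends during that round. So these rounds begin in distinct iterations, and all but possibly the last of those iterations end before $T^*$. Each such iteration has service at least $C\rho$. Lemma 1 gives
$$J\le(H+1)/C+1\le2H/C .$$

If $T^*>\gamma\hat n$, the cutoff prevents rounds from beginning at or after $T^*$, and we are done.

Suppose that $T^*\le\gamma\hat n$ and that some packet is active at time $T^*$. By Lemma 3 its cell has not been certified. Every open slot before $T^*$ therefore belongs to estimation, a round, or a rest. We count these slots.

- Estimation uses $O(\log^2n)=o(H)$ slots.
- Certified rounds have disjoint sets of cells, and all but one have at least $d_0$ cells. They use at most $(1+2/d_0)M+2\le(1-s+2\gamma)H$ slots.
- Aborted rounds use at most $\sum_{j\le J}(d_j+2)\le(d_0+3)J+2\sqrt{J\hat n}/\rho$ slots. The last term is $O(H/\sqrt\rho)=o(H)$.
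- Rests use at most $(1+3\gamma)(s-\epsilon)\hat n/\rho+5J\le(s-\epsilon+3\gamma+o(1))H+5J$ open slots.

The choice of $C$ gives $(d_0+8)J\le\gamma H$. The total is thus at most
$$(1-\epsilon+6\gamma+o(1))H=(1-2\gamma+o(1))H .$$
By Lemma 1, there are at least $(n-T^*)/\rho\ge(1-\gamma-o(1))H$ open slots before $T^*$. This is a contradiction. ∎

### A.4 Switching Cost

From now on, $J$ is the total number of aborted rounds.

**Lemma 5.** *On $G$, the switching cost is $O(\Phi(J+1))$, and $J\le B_1(I)+1$.*

*Proof.* By Lemma 3, certified rounds return no packets, and the $j$th aborted round returns at most $\lambda\rho d_j$. Returns therefore cost $O(J\rho+\sqrt{Jn})$. All but one of the certified rounds contain at least $d_{J+1}$ cells. The number of admissions is thus at most
$$J+1+M/d_{J+1}=O\big(J+\sqrt{(J+1)n}\big).$$

The first $J-1$ aborted rounds begin in distinct iterations, each with service greater than $\rho$ before $T^*$. By Lemma 1, a set that is feasible for $\sigma=1$ contains all of them. ∎

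The next lemma turns a completed level into a lower bound on the benchmark.

**Lemma 6.** *On $G$, suppose that all $K_i$ rests of level $i$ are completed by time $T^*$. Then $B_\sigma(I)\ge\gamma K_i/2$ for every $\sigma$ with $\delta\le\delta_i$.*

*Proof.* An open slot with service less than $\rho$ is the last open slot of its iteration. Any two such slots are separated by at least $C$ slots of service $\rho$. A rest of level $i$ therefore contains at most $1+w_i/C$ of them. Since $1/C\le\gamma\le1/8$, the service of the rest is at least
$$\rho\big((1-\gamma)w_i-1\big)\ \ge\ \frac{(1+\gamma)\delta_in}{K_i}+2\rho .$$

An aborted round lies between any two rests, so each iteration supplies service to at most one rest. Suppose $|X|<\gamma K_i/2$. Then $X$ omits the entire service of more than $(1-\gamma/2)K_i$ rests. This amounts to at least
$$(1-\gamma/2)(1+\gamma)\delta_in+2\rho>\delta n+\rho .$$
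By Lemma 1, $X$ is not feasible. ∎

**Proposition 1.** *With any plan, PACE is latency-competitive, and executions outside $G$ contribute $O(1)$ to its expected cost. Put $K_0=1$ and $K_r=H$. For each execution in $G$, there is an index $i\in\{1,\ldots,r\}$ such that:*

1. *the switching cost is $O(\Phi(K_i))$;*
2. *if $i\ge2$, then $B_\sigma(I)=\Omega(K_{i-1})$ whenever $\delta\le\delta_{i-1}$.*

*Proof.* Let $i$ be the least index below $r$ with $J\le K_1+\cdots+K_i$, or let $i=r$ if there is none. For $i<r$, the doubling condition gives $J+1\le2K_i$. For $i=r$, Lemma 4 gives $J+1\le H$. Lemma 5 now yields the first claim.

If $i\ge2$, some round began after the last rest of level $i-1$. By Lemma 4 it began before $T^*$, so Lemma 6 yields the second claim.

Let $n_0$ and $\tau_0$ be the output and duration of the first stage of estimation (Appendix C), so that $\hat n\le n_0$. Every execution starts $O(n_0)$ rounds, each costing at most $n+1$. It ends or reaches step 3 within $\tau_0+O(n_0)$ slots. By Lemma 2, step 3 takes $O(n)$ expected slots.

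Lemmas 3 and 10 give $E[(n_0+\tau_0)\mathbf 1_{\neg G}]=O(n^{-2})$. Executions outside $G$ therefore contribute $O(1)$ to both the expected cost and the expected latency. On $G$, either PACE finishes by $T^*$, or $T^*>\gamma\hat n$ and its expected latency is $O(n)=O(T^*)$. ∎

### A.5 Choosing the Plan

**Lemma 7.** *Let $n>\rho$ and $R=R_r(n,\rho)$. There are reals $1=k_0<k_1<\cdots<k_r=n/\rho$ with $\Phi(k_i)=Rk_{i-1}$ for $1\le i\le r$. If $\rho\le n^{1/4}$, then $R=n^{1/(2-2^{1-r})}$.*

*Proof.* For a parameter $R>0$, define $k_0=1$ and
$$k_i=\Phi^{-1}(Rk_{i-1})=\min\{Rk_{i-1}/\rho,\ R^2k_{i-1}^2/n\}.$$
As a function of $R$, the value $k_r$ increases continuously from $0$ to $\infty$. Fix the $R$ for which $k_r=n/\rho$. The $k_i$ are iterates of an increasing map and $k_r>k_0$, so they increase. It remains to identify $R$.

Put $z_i=n/(R^2k_{i-1})$ for $1\le i\le r$. Since $Rk_{r-1}=\Phi(n/\rho)=n$, we have
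$$z_1=n/R^2,\qquad z_{i+1}=z_i\max\{z_i,\rho/R\},\qquad z_r=1/R .$$
Take the first term of the maximum in the first $j$ steps, and the second term afterward. This gives
$$1/R\ \ge\ (n/R^2)^{2^j}(\rho/R)^{r-1-j}\qquad(0\le j<r).$$
The $z_i$ decrease, so equality holds for some $j$. Solving for $R$ gives (2).

Now let $\rho\le n^{1/4}$. Then $R=\Phi(k_1)\ge\sqrt n\ge\rho^2$. If $r\ge2$ and $z_{r-1}<\rho/R$, then $z_r<\rho^2/R^2\le1/R$, a contradiction. So every step takes the first term, and equality holds for $j=r-1$. ∎

*Proof of Theorem 1.* Apply Lemma 7 with $\hat n$ in place of $n$, and set
$$K_i=2^i\lceil k_i\rceil,\qquad\delta_i=\delta\qquad(1\le i<r).$$
This is a plan. If $\hat n\le\rho$, which does not occur on $G$, use the empty plan. On $G$, replacing $n$ by $\hat n$ changes $\Phi$ and $R_r$ by a factor $1+o(1)$, because the exponents of $n$ in both are at most one.

For $i<r$ we have
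$$\Phi(K_i)\le2^{i+1}\Phi(k_i)=O(2^iR_rk_{i-1})=O(R_rK_{i-1}).$$
Also $\Phi(K_r)=n=O(R_rK_{r-1})$. By Proposition 1, the cost on $G$ is $O(R_r)B_\sigma(I)$. By Lemma 5, it is also $O(\Phi(B_1(I)))$. Proposition 1 covers the latency and the executions outside $G$. ∎

*Proof of Theorem 3(A).* Let $L=\lfloor\log\log\hat n\rfloor$. Use one level for each $j=L,L-1,\ldots,1$, in that order, with $\lfloor\hat n^{2^{-j}}\rfloor$ aborts and slack $\Delta_j$. This is a plan, since $\lfloor y^2\rfloor\ge2\lfloor y\rfloor$ for $y\ge2$. Give the final level the label $j=0$.

Suppose Proposition 1 selects the level labeled $j$. As $\rho\le n^{1/4}$, the cost is $O(n^{1/2+2^{-j-1}})$. Consider the benchmark of slack $\Delta_{j^*}$, where $j^*$ is fixed and hence at most $L$.

If $j\ge j^*$, the cost itself is $O(n^{1/2+2^{-j^*}})$. If $j<j^*$, the preceding level has slack $\Delta_{j+1}\ge\Delta_{j^*}$. The benchmark then pays $\Omega(n^{2^{-j-1}})$, and the ratio is $O(\sqrt n)$. ∎

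## Appendix B. Lower Bounds

In this appendix, $C=C_{\rm avail}$ is any fixed positive integer.

### B.1 The Opening

Only the following lemma uses collisions, or the algorithm's ignorance of $n$.

**Lemma 8.** *Fix $0<a<1-s$. There is $\eta\in(0,1)$ with the following property. For every online algorithm and large $N$, there is a population $n=(1+o(1))N$ for which at least $\eta n$ packets remain active, in expectation, after an initial $h=\lfloor aN/\rho\rfloor$ eviction-free slots.*

*Proof.* Choose $c$ with $\kappa<c<1/(\lambda a)$. Since $c$ is not achievable, there is $\eta>0$ such that, for every $N$, every protocol of at most $N/c$ slots leaves more than $2\eta N$ packets in expectation from a Poisson population with mean $N$.

The first $h$ slots of the algorithm can be simulated on a single channel. Give each subchannel mini-slot and each slow slot its own slot, and let packets ignore feedback they would not have heard. This takes $h(\lambda\rho+1)\le N/c$ slots.

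Populations farther than $N^{2/3}$ from $N$ contribute $o(N)$ to the expected number of packets left. So some population within that distance leaves at least $(2\eta-o(1))N$. ∎

### B.2 Blocks of Random Evictions

A *block* with parameters $(g,k,\theta)$ consists of $g$ consecutive slots. A slot of the block is *risky* if both of the following hold:

- fewer than $k$ evictions have occurred in the block so far;
- the preceding $C$ slots lie in the block and had no eviction.

In a risky slot, an independent coin with bias $p=\theta k/H$ decides whether an eviction occurs. The eviction starts after the first mini-slot and lasts to the end of the slot. There are no other evictions, so the minimum iteration length is respected.

Expectations below are over both the schedule and the algorithm. The block may follow any prefix that is independent of its coins.

**Lemma 9.** *Let $(\log n)^{-1/2}\le\zeta\le1$ and $0<\theta\le\zeta/(12\lambda C)$. Let $g\le H$ and $1\le k\le\theta H$ be integers. If an online algorithm has at least $\zeta n$ expected fast-channel successes in the block, then its expected switching cost in the block is $\Omega(\theta\zeta\,\Phi(k))$.*

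*Proof.* A slot that is not risky is among the first $C$ slots, or among the $C$ slots after an eviction, or after the $k$th eviction. By Markov's inequality, a $k$th eviction occurs with probability at most $gp/k\le\theta$. The expected number of slots that are not risky is therefore at most
$$C(k+1)+\theta g\le3C\theta H .$$
They carry at most $3\lambda C\theta n\le\zeta n/4$ successes in expectation. So risky slots carry at least $3\zeta n/4$.

Let $q_u$ be the number of active packets on the fast channel at the end of the first mini-slot of slot $u$. Let $Q$ be the sum of $q_u$ over risky slots. The coin of slot $u$ is independent of $q_u$ and of whether $u$ is risky. Hence the expected cost of returns is at least $pE[Q]$.

*The term $k\rho$.* No packet enters during a slot, so slot $u$ has at most $\lambda+q_u$ fast successes. Thus
$$E[Q]\ge3\zeta n/4-\lambda H\ge\zeta n/2,$$
and $pE[Q]\ge\theta\zeta k\rho/2$.

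*The term $\sqrt{kn}$.* Put $L=\lfloor\sqrt{n/k}/\rho\rfloor$. If $L<2C$, then $\sqrt{kn}<2Ck\rho$ and we are done. Assume $L\ge2C$, and let $A$ be the number of admissions in the block.

Call a slot *fresh* if it is among the $L$ slots that start at the beginning of the block or at one of these admissions. Fresh slots carry at most $(A+1)\lambda\sqrt{n/k}$ fast successes.

Consider a packet that succeeds on the fast channel in a risky slot that is not fresh. It spent the preceding $L$ slots on the fast channel. Those slots lie in the block and had no eviction, so at least $L-C\ge L/2$ of them were risky. The packet contributes at least $L/2$ to $Q$. Therefore
$$\frac{3\zeta n}4\le(E[A]+1)\,\lambda\sqrt{n/k}+\frac{2E[Q]}L .$$
Since $\lambda\sqrt n\le\zeta n/4$, either $E[A]\ge\zeta\sqrt{kn}/(4\lambda)$ or $E[Q]\ge\zeta nL/8$. In the second case, $pE[Q]\ge\theta\zeta\sqrt{kn}/16$. ∎

### B.3 Combining the Blocks

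**Proposition 2.** *Let $N$ and $\rho$ be as in Theorem 2, and let $\mathcal A$ be latency-competitive. There is $n=(1+o(1))N$ with the following property. Suppose $r\le\log\log N$, the numbers $\delta_1,\ldots,\delta_r\in(0,1)$ sum to at least $s+\epsilon$, and $1=k_0\le k_1\le\cdots\le k_r\le n/\rho$. Then for some $i$ and some fixed instance $I$ with $n$ packets,*
$$E[\mathrm{Cost}(\mathcal A,I)]=\Omega\Big(\frac{\Phi(k_i)}{r^4\,k_{i-1}}\Big)\cdot B_{\sigma_i}(I),\qquad\sigma_i=\frac1{1-\delta_i}.$$

*Proof.* Take $\eta$, $n$, and $h$ from Lemma 8 with $a=(1-s)(1-\epsilon/8)$. Set
$$\zeta=\frac\eta{2r},\qquad\theta=\frac{\epsilon\zeta}{12\lambda C},\qquad b_i=\delta_i\,\frac{s+\epsilon/2}{\sum_j\delta_j},\qquad k_i'=\min\{\lfloor k_i\rfloor,\lfloor\theta H\rfloor\}.$$
Since $\theta H\to\infty$, we have $k_i'\ge\max\{1,\theta k_i/2\}$.

*A schedule that forces work.* Start with $h$ eviction-free slots. Follow them with blocks $1,\ldots,r$, where block $i$ has parameters $(\lfloor b_iH\rfloor,k_i',\theta)$. Add $C$ available slots, and then make the fast channel unavailable forever.

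Each eviction in a block removes less than $\rho$ service, and $r\theta\le\epsilon/8$. For every outcome of the coins, the service through block $r$ is at least
$$(a+s+\epsilon/2-r\theta-o(1))\,n\ \ge\ (1+\epsilon/4-o(1))\,n\ \ge\ n .$$
So $T^*$ is no later than the end of block $r$, and $T^*\le2H$. Hence $\mathcal A$ has expected latency $O(H)$, and it delivers $O(H)=o(n)$ packets on the slow channel in expectation. The last $C$ available slots carry at most $\lambda\rho C=o(n)$ fast successes.

By Lemma 8, the blocks must carry at least $\eta n/2$ expected fast successes. Some block $i$ carries at least $\zeta n$. By Lemma 9, the expected cost in that block is
$$\Omega\big(\theta\zeta\,\Phi(k_i')\big)=\Omega\big(\theta^2\zeta\,\Phi(k_i)\big)=\Omega\big(\Phi(k_i)/r^3\big).$$

*A schedule that makes the work unnecessary.* Keep the same random schedule through block $i$, and leave the fast channel available forever afterward. The algorithm is online, so its expected cost in block $i$ is unchanged. Service has only been added, so $T^*\le2H=o(n)$ still holds.

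Let $X$ be the set of iterations that supply service to a slot outside block $i$. Then
$$|X|\le k_1'+\cdots+k_{i-1}'+2\le(r+1)k_{i-1}.$$
The service that $X$ omits is at most
$$b_in\le\frac{s+\epsilon/2}{s+\epsilon}\,\delta_in\le\delta_i(n-T^*).$$
By Lemma 1, $B_{\sigma_i}\le(r+1)k_{i-1}$ for every outcome of the coins. Averaging over the schedule gives the required fixed instance. ∎

*Proof of Theorem 2.* Apply Proposition 2 with $\delta_i=\delta$ and the sequence from Lemma 7. ∎

*Proof of Corollary 1.* For $r=\lceil s/\delta\rceil$, we have $(r-1)\delta<s<r\delta$. Theorems 1 and 2 both apply for small $\epsilon$.

As $\lambda\to\infty$, the quotient $s/\delta$ approaches $1/\delta=\sigma/(\sigma-1)$ strictly from below. It is therefore eventually a noninteger with the same ceiling as $1/\delta$. ∎

*Proof of Corollary 2.* For $\sigma=1$, use the second bound of Theorem 1. For the rest of the upper bound, take $r=1+\lfloor(s-\epsilon)/\delta\rfloor$. Since $\delta\le\sigma-1$, we have $r\ge\log\log n$, and so
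$$R_r\le n^{1/2+2^{-r}}\le2\sqrt n .$$

For the lower bound, $\delta\ge(s+3\epsilon/4)/\log\log N$ when $N$ is large. Apply Theorem 2 with $\epsilon/2$ and
$$r=\Big\lceil\frac{s+\epsilon/2}{s+3\epsilon/4}\,\log\log N\Big\rceil .$$
Then $2^r\le(\log N)^{1-\Omega(1)}$, so
$$R_r/r^4\ \ge\ n^{1/2+2^{-r-1}}/r^4\ \geq\ \sqrt n\cdot2^{(\log n)^{\Omega(1)}}. \qquad ∎$$

*Proof of Theorem 3(B).* For an integer $L$, put $\ell=\lceil\log L\rceil+3$. The sum $\sum_{j=\ell}^L\Delta_j$ tends to infinity with $L$. Fix $L$ so that it exceeds $s+\epsilon$.

Apply Proposition 2 with one block for each $j=L,L-1,\ldots,\ell$, in that order. Give block $j$ slack $\Delta_j$ and parameter $k=n^{y_j}$, where
$$y_j=4(L+1-j)\,2^{-j}.$$
These exponents increase from $y_{L+1}=0$ to $y_\ell\le1/2$, so the parameters are admissible. Moreover, $y_j/2-y_{j+1}=2^{1-j}$.

For every large $N$, some $j\in[\ell,L]$ therefore gives ratio $\Omega(n^{1/2+2^{1-j}})$ against slack $\Delta_j$. One value of $j$ occurs for infinitely many $N$, so the sequence is not attainable.

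An algorithm that was optimal for all $\sigma$ would attain this sequence with $c=s/2$, by Theorem 1. Hence no such algorithm exists. ∎

### B.4 Variants

**Centralized Algorithms.** Suppose the online algorithm knows $n$ and never collides. Lemma 8 then holds with $\kappa$ replaced by $1$, simply by counting transmission opportunities. Theorem 2 follows with $s=1-1/\lambda$. So the staircase for large $\lambda$ cannot be improved by centralizing the algorithm.

**Late Packets Instead of Speed.** Suppose the benchmark has unit speed but may deliver $\delta n$ packets after $T^*$. Feasibility becomes $T^*+U(X)\ge(1-\delta)n$. Lemma 1 remains true, and it is all we used about feasibility. Every result therefore holds for this benchmark as well.

## Appendix C. Estimation of $n$

We use the following result of [3, Lemma 17]. There is a slow-channel procedure that terminates almost surely, with common output $n_0$ and duration $\tau_0$. On an event $G_0$ of probability $1-O(n^{-3})$, it has $n\le n_0\le32n$ and $\tau_0=O(\log^2n)$. Moreover, $E[(n_0+\tau_0)\mathbf 1_{\neg G_0}]=O(n^{-3})$.

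A constant-factor estimate is too coarse for dividing up the slack, so PACE adds a second stage. For $L=\lceil\log^2n_0\rceil$ slots, each active packet transmits with probability $1/n_0$. Let $\phi$ be the fraction of these slots that are empty. The estimate $\hat n$ is $-n_0\ln\phi$, clipped to $[1,n_0]$.

**Lemma 10.** *With probability $1-O(n^{-3})$, estimation succeeds, meaning that $G_0$ holds, the two stages take $O(\log^2n)$ slots, and $\hat n=(1+o(1))n$. Every event $F$ of probability $O(n^{-3})$ satisfies $E[(n_0+\tau_0)\mathbf 1_F]=O(n^{-2})$.*

*Proof.* On $G_0$, only $O(\log^2n)$ packets succeed during the two stages. Given the past, each slot of the second stage is empty with probability $e^{-n/n_0}+o(1)$, uniformly over histories. By the Azuma–Hoeffding inequality, $\phi$ is within $L^{-1/8}+o(1)$ of $e^{-n/n_0}$, except with probability
$$2\exp(-L^{3/4}/2)=n^{-\omega(1)}.$$
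Since $n/n_0\in[1/32,1]$, taking logarithms gives $\hat n=(1+o(1))n$. Clipping preserves this.

For the last claim, $n_0+\tau_0=O(n)$ on $F\cap G_0$, and the cited bound covers $\neg G_0$. ∎
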